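# Imaging without calibration: the sample complexity of compressive radio-interferometry under unknown antenna phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leblanc, Wiaux and Jacques compress the data of $Q$ antennas and $B$ time batches into random rank-one projections (ROPs), and recover a $K$-sparse sky from about $K$ of them. Their model assumes calibrated antennas. We ask how many ROPs are needed when every antenna carries an unknown phase in every batch. For their integrated ROP model with Gaussian sketches, their random skies, and $Q\le B$, the answer is

$$Q\sqrt{KB}+QB^{2/3}$$

up to logarithmic factors. The data size must therefore grow with $B$, but can remain far below the number $QB$ of unknown phases. In between, the sky is recovered exactly, up to translation, while the phases cannot be estimated at all. The upper bound also covers modulated ROPs and phase-only beamforming. The lower bound rests on a comparison result: noiseless ROPs carry the same information on the sky as uncompressed visibilities in Gaussian noise, up to a vanishing additive error.

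## I. Introduction

A radio-interferometer samples the Fourier transform of the sky by correlating antenna signals. An observation with $Q$ antennas and $B$ batches produces $V=Q(Q-1)B$ such *visibilities*. The scheme of [1] never forms them. It correlates random beams, which amounts to taking ROPs of the covariance matrix, and sums the results over time with random signs. The number of stored values can then be independent of $Q$ and $B$.

In practice, the atmosphere and the electronics dephase each antenna by an unknown, time-varying amount. These phases are usually fitted afterwards, or cancelled by multiplying visibilities around triangles of antennas. Both operations use individual visibilities. After compression, every stored value mixes all antennas and all batches, each with its own phase error.

This work asks how much data must then be kept. A count of the unknowns suggests about $QB$ values, and the calibrated theory gives about $K$. We show that the true order lies strictly between the two, and determine it.

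### A. Related Work

ROPs of interferometric matrices were introduced in [2] for lensless imaging and in [1] for radio-interferometry. The scheme was developed further in [3], [4]. It is called calibration-friendly in [4] because the compression is linear and does not depend on the gains. We know of no sample complexity result for it with unknown gains.

Closure phases are due to Jennison [5], and averaging squared amplitudes and triple products at low signal-to-noise ratio is classical [6]. Our decoder uses these invariants. Guarantees for blind calibration, such as [7], [8], recover the gains together with the signal. They therefore need at least as many measurements as gain parameters.

The closest statistical results concern multi-reference alignment, where many transformed copies of a signal are observed separately in Gaussian noise. The sample complexity is then governed by the first moment that separates two orbits [9]–[11]. Sparse signals are treated in [12], through the uniqueness of sets with given differences [13]. Our Lemma 3 is a stable variant of this uniqueness, and our computation for the Gaussian channel follows the moment principle. Linear compression of the bispectrum, *after* it has been computed, is studied in [14]. In our problem the compression comes first, mixes all the copies, and there is no noise.

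Random linear measurements are known to act like a Gaussian channel at the leading order of the mutual information [15]. That precision is insufficient here, since we must decide whether a single bit is present. We use a replacement argument in the spirit of [16]. Its errors are controlled by a second-moment calculation of the kind made for regression in [17], and by a change of measure as in [18].

### B. Contributions

*a) Sample complexity.* We determine, up to logarithmic factors, the number of ROPs needed to image a random sparse sky under unknown phases (Prop. 1). The term $Q\sqrt{KB}$ is the cost of finding the sky up to a point reflection. The term $QB^{2/3}$ is the cost of telling the sky from its reflection, and it dominates when $K\le B^{1/3}$.

*b) Imaging without calibration.* We show that the phases remain impossible to estimate up to $QB/\mathrm{polylog}$ ROPs, even when the sky is known.

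*c) Compression as noise.* We compare noiseless ROPs with a Gaussian channel in mutual information, with an explicit additive error (Prop. 2).

### C. Notations and Conventions

We set $n=QB$ and $L=\log(NB)$, where $N$ is the number of pixels. The letters $C,c>0$ denote absolute constants whose values may change. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Visibilities are indexed by $e=(b,j,k)$, with $b\le B$ and $j\ne k\le Q$.

The real space $\mathcal H$ consists of the Hermitian $n\times n$ matrices that have zero diagonal and are block-diagonal with $B$ blocks of size $Q$. Its inner product is $\operatorname{tr}XX'$. The blocks and entries of $X$ are written $X_b$ and $X_e$.

## II. Acquisition and Sensing Model

### A. From the Antenna Phases to the Visibilities

The sky is the indicator $1_S$ of a set $S$ of $K$ pixels in $\mathcal G=(\mathbb Z/N_1\mathbb Z)^2$, with $N=N_1^2$. As in [2], the antenna positions $\nu_{bj}$ lie on the frequency grid. We write

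$$\nu_e=\nu_{bj}-\nu_{bk},\qquad \hat v(\nu)=\sum_{s\in\mathcal G}v(s)e^{-2\pi i\,\nu\cdot s/N_1}.$$

After the centering step of [1], the normalized total interferometric matrix is $H[S]\in\mathcal H$, with entries

$$H[S]_e=\hat 1_S(\nu_e)/\sqrt{KV}.$$

Suppose that antenna $j$ has a gain $g_{bj}$ of modulus one during batch $b$. The diagonal of the covariance matrix is unchanged, so centering is unaffected. The instrument senses

$$X=D\,H[S]\,D^*,\qquad D=\operatorname{diag}(g_{bj}).$$

A translation of $S$ is equivalent to a change of gains. We therefore say that an estimator *succeeds* if it returns a translate of $S$. The reflection $S\mapsto -S$ conjugates every entry of $H[S]$.

### B. Compressive Sensing Scheme

The modulated ROPs (MROPs) of [1] are

$$z_{pm}=\sum_{b=1}^B\gamma_{mb}\,\alpha_{pb}^*X_b\beta_{pb},\qquad p\le P,\ m\le M. \tag{1}$$

The $\gamma_{mb}$ are independent uniform signs. The entries of the sketches $\alpha_{pb},\beta_{pb}\in\mathbb C^Q$ are i.i.d., either $\mathcal{CN}(0,1)$ or uniform on the unit circle. The data $\mathcal D$ consist of the $z_{pm}$, the sketches and the signs.

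For $M=1$ the signs can be absorbed in the sketches. This gives the integrated ROPs (IROPs) $z_p=\alpha_p^*X\beta_p$, with $\alpha_p,\beta_p\in\mathbb C^n$. The guarantees of [1] are proved for this model.

## III. Image Recovery Guarantees

### A. Working Assumptions

**Assumption 1 (Distinct visibilities).** Within each batch, the frequencies $\nu_e$ are distinct and nonzero.

**Assumption 2 (RIP for visibility sampling).** For every $2K^2$-sparse $v\in\mathbb R^{\mathcal G}$,

$$\tfrac12\|v\|_2^2\le \tfrac1V\sum_e|\hat v(\nu_e)|^2\le\tfrac32\|v\|_2^2 .$$

This is the restricted isometry assumption of [1], taken at the sparsity of a difference of two autocorrelations.

**Assumption 3 (Random sky).** The set $S$ is uniform among the $K$-subsets of $\mathcal G$, as in the experiments of [1].

**Assumption 4 (Regime).** Limits are taken along any sequence with

$$Q\to\infty,\qquad Q\le B,\qquad K^6/N\to0,\qquad 3\le K\le\min(V^{1/3},B/L^{24}).$$

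These assumptions are compatible. For independent uniform positions, Assumption 1 holds with high probability when $N/(Q^4B)\to\infty$. Lemma 1 below bounds the coherence by $C\sqrt{L/V}$, so Assumption 2 holds when $K^4L\le cV$.

### B. Sample Complexity

**Proposition 1.** *Suppose that Assumptions 1–4 hold, and let $m_\star=Q\sqrt{KB}+QB^{2/3}$.*

*(a) Consider (1) with either law of sketches, and with any gains independent of the sketches and signs. If*

$$PM\ge C_0L^3m_\star,\qquad M\le B,\qquad P\ge K^2L^2,$$

*for a large absolute constant $C_0$, then the estimator of Sec. III-C succeeds with probability $1-o(1)$.*

*In (b) and (c), consider IROPs with Gaussian sketches and independent uniform phases.*

*(b) If $P\le m_\star/L^2$, every estimator succeeds with probability at most $\frac12+o(1)$.*

*(c) If $P\le QB/L^4$, every estimate $\widetilde D$ of the gains computed from $\mathcal D$ and $S$ satisfies*

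$$\mathbb E\operatorname{tr}\big(X\,\widetilde DH[S]\widetilde D^*\big)\to0 .$$

When $M=1$, the last condition in (a) follows from the first, because $K^3\le V$. Parts (a) and (b) thus match up to a factor $CL^5$.

In (c), the true gains would give a correlation of at least $1/2$. Since $C_0L^3m_\star\le QB/L^4$ eventually, there is always a range of $P$ in which imaging succeeds and calibration fails.

### C. Reconstruction

Split the indices $p$ into three disjoint groups of size $P'=\lfloor P/3\rfloor$. For group $i$, form the back-projection

$$Y^i_{bjk}=\frac1{P'M}\sum_{p\in\text{group }i}\ \sum_{m}\gamma_{mb}\,z_{pm}\,\alpha_{pbj}\overline{\beta_{pbk}} .$$

The estimator has two steps.

1. Find a $K$-set $T$ minimizing $\sum_e\big(|H[T]_e|^2-\operatorname{Re}Y^1_e\overline{Y^2_e}\big)^2$.
2. For distinct $j,k,l$, put $t^T_{bjkl}=\operatorname{Im}\big(H[T]_{bjk}H[T]_{bkl}H[T]_{blj}\big)$. Return $T$ if
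$$\operatorname{Im}\sum_{b,j,k,l}t^T_{bjkl}\,Y^1_{bjk}Y^2_{bkl}Y^3_{blj}>0,$$
and return $-T$ otherwise.

No gain is ever estimated. This procedure is analyzed in App. B.

### D. Compression as Gaussian Noise

For $\mu\ge1$, call $H\in\mathcal H$ *$\mu$-flat* if

$$\big|\|H\|_F^2-1\big|\le 1/B\qquad\text{and}\qquad\max_e|H_e|\le\mu/\sqrt V .$$

The next result uses neither sparsity nor Assumptions 1–4.

**Proposition 2.** *Let $2\le Q\le B$ and, for a large absolute constant $C_1$,*

$$C_1\mu^4\log B\le\min(B,\ n/P). \tag{2}$$

*Let $H$ be a random $\mu$-flat matrix taking at most $e^B$ values, and let $X=DHD^*$ with independent uniform phases. Let $\mathcal D$ consist of $P$ noiseless Gaussian IROPs of $X$, and let $W$ be standard Gaussian in $\mathcal H$. Put $\omega=1+\mu^4P^2/V$. Then*

$$\big|I(H;\mathcal D)-I(H;\sqrt{2P}\,X+W)\big|\le C\Big(\frac{\mu^4P}{n}+\frac{\mu^8P^3}{V^2}\Big), \tag{3}$$

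$$I(H;\mathcal D)\le C\omega. \tag{4}$$

*Moreover, every estimator $\widetilde X\in\mathcal H$ with $\|\widetilde X\|_F\le2$ satisfies*

$$|\mathbb E\operatorname{tr}X\widetilde X|\le C(\mu^4\omega/V)^{1/4}. \tag{5}$$

The proof is in App. C. In the Gaussian channel the batches are independent given $H$. A sky and its reflection differ only from the third moment on, so each batch contributes about $(P/n)^3$ to telling them apart. The equation $B(P/n)^3=1$ gives $P=QB^{2/3}$. App. D makes this argument precise.

## IV. Conclusion and Perspectives

Unknown antenna phases raise the sample complexity of Gaussian IROPs from about $K$ to about $Q\sqrt{KB}+QB^{2/3}$. A data size independent of $B$ is lost. Imaging nevertheless survives compression rates at which calibration is impossible.

The lower bound is proved for Gaussian IROPs, with phases renewed in every batch. We have not extended it to general $M$, to phase-only sketches or to slowly varying gains. The first step of our decoder is an exhaustive search, and we do not know whether its dependence on $K$ can be attained in polynomial time.

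## Appendix A. Quadratic Forms and Generic Skies

We use the Hanson–Wright inequality in the following form.

**Lemma 1.** *Let $\xi$ have independent entries that are either all $\mathcal{CN}(0,1)$, or all centered and of modulus one. For Hermitian $F$ and $|t|\,\|F\|\le c$,*

$$\mathbb E\,e^{t(\xi^*F\xi-\operatorname{tr}F)}\le e^{Ct^2\|F\|_F^2}.$$

*Hence, for any complex $F$ and $u\ge1$, with probability at least $1-4e^{-u}$,*

$$|\xi^*F\xi-\operatorname{tr}F|\le C(\sqrt u\,\|F\|_F+u\|F\|).$$

*Proof.* In the Gaussian case, diagonalize $F$. In the other case we may delete the diagonal of $F$, which at most doubles $\|F\|$. Decoupling [19, Sec. 6.1] bounds the expectation by $\mathbb E e^{4t\operatorname{Re}\xi^*F\xi'}$, where $\xi'$ is an independent copy of $\xi$. By Hoeffding's lemma, this can only increase when $\xi,\xi'$ are replaced by $\mathcal{CN}(0,2)$ vectors. It then equals $\prod_i(1-16t^2\lambda_i(F)^2)^{-1}$. The tail bound follows by Chernoff's method, applied to the Hermitian and skew-Hermitian parts. ∎

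Call $S$ *generic* if it has the following three properties.

- (G1) Two triples of elements of $S$ with the same sum are equal as multisets.
- (G2) $\max_e|H[S]_e|\le C\sqrt{L/V}$.
- (G3) $\|t^S\|_2^2\ge c/(Q^3B^2)$.

These properties are invariant under $S\mapsto-S$. By (G1), a given point is the sum of at most one unordered pair from $S$. Since $K\ge3$, the set $-S$ is not a translate of $S$.

**Lemma 2.** *The set $S$ is generic with probability $1-o(1)$.*

*Proof.* At a cost $K^2/N$ in total variation, take $K$ independent uniform points $s_1,\dots,s_K$. Each nontrivial relation in (G1) has probability at most $9/N$, and there are at most $K^6$ of them. Property (G2) follows from Hoeffding's inequality, because $\nu_e\ne0$ and $V\le e^{3L}$.

For (G3), consider a triangle $(b,j,k,l)$ with frequencies $\nu_1,\nu_2,\nu_3$, whose sum is zero. Put

$$f=\big(\operatorname{Im}\hat1_S(\nu_1)\hat1_S(\nu_2)\hat1_S(\nu_3)\big)^2 .$$

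Expand the imaginary part in characters of $\mathcal G^K$. The six frequencies $\pm\nu_i$ are distinct and nonzero. Hence the terms involving three different points give $2K(K-1)(K-2)$ distinct characters, with coefficients of modulus $1/2$. It follows that $\mathbb Ef\ge K^3/9$. Hölder's and Hoeffding's inequalities give $\mathbb Ef^2\le CK^6$.

Every character in $f$ has all its coordinates in $A+A$, where $A=\{0,\pm\nu_1,\pm\nu_2,\pm\nu_3\}$. Two triangles are therefore uncorrelated unless their sets $A+A$ share a nonzero element. Such an element is a nontrivial combination of the three antenna positions, with integer coefficients in $[-2,2]$. Given its value, the coefficients and the batch, one antenna is determined by the other two up to four choices. So each triangle is correlated with at most $CQ^2B$ others.

By Chebyshev's inequality, $\sum f\ge cQ^3BK^3$ with probability at least $1-C/Q$. Division by $(KV)^3$ gives (G3). ∎

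For a $K$-set $T$, let $R_T(s)=\#\{(x,y)\in T^2:x-y=s\}$. Let $d(T)$ be the minimum of $|T\setminus S'|$ over all translates $S'$ of $S$ and of $-S$.

**Lemma 3.** *If $S$ satisfies (G1), then $\|R_T-R_S\|_2^2\ge K\,d(T)/16$ for every $K$-set $T$.*

*Proof.* Join distinct $x,y\in T$ when $x-y\in S-S$. Let $E$ count the ordered pairs of distinct points that are not joined. Then $\|R_T-R_S\|_2^2\ge E$, so we may assume $E<K^2/16$.

Some vertex $a$ has at most $E/K$ non-neighbors. It has at least $K/2$ neighbors, and one of them, $b$, has at most $2E/K$ non-neighbors. Translate $T$ so that $a,b\in S$.

A common neighbor $x$ satisfies $x-a=s-s'$ and $x-b=t-t'$ with $s,s',t,t'\in S$. Thus $a+s+t'=b+t+s'$. By (G1), either $a=s'$, or $b=t'$, or $(a,b)=(t,s)$. Hence $x\in S$ or $x\in a+b-S$. Let $T_1$ be the set of common neighbors in $S$, and $T_2$ the set of the remaining ones.

No $x\in T_1$ is joined to a point $a+b-s\in T_2$. Otherwise we would have $x+s+t'=a+b+t$ with $x,s\notin\{a,b\}$, contradicting (G1). Therefore $2|T_1||T_2|\le E$.

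Also $|T_1|+|T_2|\ge K-2-3K/16\ge K/7$. The smaller of the two sets thus has at most $7E/K$ elements, and $d(T)\le10E/K$. ∎

## Appendix B. Proof of Prop. 1(a)

Fix a generic $S$ and the gains. Put $m_0=C_0L^3m_\star$, so that eventually $m_0\le\min(PM,n)$. By discarding data we may assume $P\le V$.

Let $\Theta_{bb'}=M^{-1}\sum_m\gamma_{mb}\gamma_{mb'}$. An $M\times B$ matrix of random signs has norm at most $C\sqrt B$ with probability $1-o(1)$ [19, Thm. 4.4.5]. We fix signs with this property. Since $\Theta$ is positive semidefinite with unit diagonal,

$$\sum_{b'}\Theta_{bb'}^2\le\|\Theta\|\le CB/M .$$

The three back-projections are now independent. By (G2) and Lemma 1, the event

$$\mathcal E=\Big\{\max_{p,b}\|X_b\beta_{pb}\|_2^2\le CL^2/B\Big\}$$

has probability $1-o(1)$.

**Lemma 4.** *Let $L\le u\le5KL$, and let $(F_e)$ be a complex array independent of group $i$. The probability that $\mathcal E$ holds and that*

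$$\Big|\sum_eF_e(Y^i_e-X_e)\Big|>CL\sqrt{u/m_0}\,\|F\|_F$$

*is at most $Ce^{-u}$.*

*Proof.* Condition on $F$, viewed as a block-diagonal matrix. Put $x_{pb}=X_b\beta_{pb}$ and $f_{pb}=F_b\overline{\beta_{pb}}$. Then

$$\sum_eF_eY^i_e=\frac1{P'}\sum_p\alpha_p^*A_p\alpha_p,$$

where the $(b',b)$ block of $A_p$ is $\Theta_{bb'}x_{pb'}f_{pb}^\top$. When the bounds in $\mathcal E$ hold for group $i$,

$$\|A_p\|_F^2\le CL^2\|f_p\|_2^2/M .$$

By Lemma 1, outside probability $Ce^{-u}$,

$$\sum_p\|f_p\|_2^2\le CP\|F\|_F^2,\qquad\max_p\|f_p\|_2^2\le Cu\|F\|_F^2 .$$

Apply Lemma 1 to the $\alpha_p$, given the $\beta_p$. The deviation from the conditional mean is at most

$$CL\|F\|_F\,\frac{\sqrt{uP}+u^{3/2}}{P\sqrt M},$$

which suffices because $u^2\le25P$.

The conditional mean is $P'^{-1}\sum_p\beta_p^*F^\top X\beta_p$, with expectation $\sum_eF_eX_e$. By Lemma 1 it deviates by at most $C\sqrt{u/P}\,\|F\|_F\|X\|$. Finally, $\|X\|\le C\sqrt{L/B}$ and $M\le B$. ∎

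Applying Lemma 4 to single entries, with $u=4L$, gives with probability $1-o(1)$

$$\max_{i,e}\big(|Y^i_e|+|X_e|\big)\le CL^{3/2}m_0^{-1/2}. \tag{6}$$

**Step 1.** For a $K$-set $T$ with $d(T)=d\ge1$, put $w_e=|H[T]_e|^2-|X_e|^2$. Then $w_e=(\hat R_T-\hat R_S)(\nu_e)/(KV)$. Assumption 2 and Lemma 3 give

$$\|w\|_2^2\ge d/(32KV). \tag{7}$$

If $T$ is a minimizer, comparison with $S$ yields

$$\tfrac12\|w\|_2^2\le\Big|\sum_ew_e\overline{Y_e^2}(Y^1_e-X_e)\Big|+\Big|\sum_ew_e\overline{X_e}(Y^2_e-X_e)\Big| .$$

There are at most $2N(KN)^d\le e^{4dL}$ sets with $d(T)=d$. Apply Lemma 4 with $u=5dL$, take a union bound over $T$ and $d$, and use (6). With probability $1-o(1)$, any minimizer with $d\ge1$ satisfies $\|w\|_2\le CL^3\sqrt d/m_0$.

This contradicts (7), since $m_0\ge C_0L^3\sqrt{KV}$. Hence $T$ is a translate of $\pm S$, and $t^T=\pm t^S$ with the same sign.

**Step 2.** Write $t=t^S$. Triple products around a triangle do not depend on the gains, so $\operatorname{Im}\sum t\,XXX=\|t\|_2^2$. We telescope:

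$$Y^1Y^2Y^3-XXX=(Y^1-X)Y^2Y^3+X(Y^2-X)Y^3+XX(Y^3-X).$$

The first term contributes $\sum_eF_e(Y_e^1-X_e)$, where

$$F_{bjk}=\sum_lt_{bjkl}\big[(Y^2-X)_{bkl}Y^3_{blj}+X_{bkl}(Y^3-X)_{blj}+X_{bkl}X_{blj}\big].$$

By Lemma 4 with $u=4L$ and by (6), the first two sums are at most $CL^3\|t_{bjk\cdot}\|_2/m_0$, simultaneously for all $(b,j,k)$. The third is at most $CL\sqrt Q\,\|t_{bjk\cdot}\|_2/V$, which obeys the same bound because $m_0\le n$. Thus $\|F\|_F\le CL^3\|t\|_2/m_0$.

One more application of Lemma 4 bounds this contribution by $CL^{9/2}m_0^{-3/2}\|t\|_2$. The other two telescoping terms are treated in the same way, with some of the sums absent.

Finally, $m_0^{3/2}\ge C_0^{3/2}L^{9/2}Q^{3/2}B$. By (G3), the total error is less than $\|t\|_2^2$ when $C_0$ is large. The sign test is therefore correct with probability $1-o(1)$. ∎

## Appendix C. Proof of Prop. 2

Condition (2) forces $B$ to be large. We use $n\le B^2$ and $V\le B^3$ freely.

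### 1) Two types of observations

Fix $0<\sigma^2\le1/B$. A *regularized ROP* is a triple $(\alpha,\beta,z)$ with $z=\alpha^*X\beta+\sigma w$ and $w\sim\mathcal{CN}(0,1)$, subject to one modification. If $|z|^2>12\log B$, the triple is replaced by a draw from the *null law*, under which $\alpha,\beta,z$ are independent standard Gaussians.

Flatness gives $\|X\|\le\mu/\sqrt B$. By Lemma 1 and (2), the conditional variance $\|X\beta\|_2^2+\sigma^2$ of $z$ exceeds $1.1$ with probability at most $B^{-100}$. The replacement thus has probability $\epsilon_X\le B^{-10}$. The density of a regularized ROP with respect to the null law is

$$\ell_X=1_{\{|z|^2\le12\log B\}}\,\frac{\phi_\sigma(z-\alpha^*X\beta)}{\phi_1(z)}+\epsilon_X,$$

where $\phi_\sigma$ is the $\mathcal{CN}(0,\sigma^2)$ density.

A *Gaussian observation* is $Z=\sqrt2X+W$, and its null law is that of $W$. A collection of $P$ of them has the sufficient statistic $\sqrt{2P}X+W$.

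For either type, let $\mathbb E_0$ denote the null expectation and put $k(X,X')=\mathbb E_0\,\ell_X\ell_{X'}$. For two $\mu$-flat matrices, define

$$\rho=\operatorname{tr}XX',\qquad\tilde\rho=\frac B{\mu^2}\sum_{i\ne j}(X^2)_{ij}(X'^2)_{ji},\qquad r=|\rho|+|\tilde\rho|,\qquad\Delta=\|X-X'\|_F .$$

**Lemma 5.** *For both types, $k\le B^{20}\Delta^{-2}$. If $r\le1/20$, then also*

$$k\le1+2\rho+C(r^2+\mu^4/n).$$

*Proof.* For a Gaussian observation $k=e^{2\rho}$, and both claims are clear.

For a regularized ROP, condition on $\beta$. Consider the pair $(\alpha^*X\beta+\sigma w,\ \alpha^*X'\beta+\sigma w')$, with independent $w,w'$. It is complex Gaussian. Its variances $1+x$, $1+x'$ and its covariance $\kappa$ are given by

$$x=\|X\beta\|_2^2+\sigma^2-1,\qquad x'=\|X'\beta\|_2^2+\sigma^2-1,\qquad\kappa=\beta^*X'X\beta .$$

Let $G_\beta$ be its density. Then $k\le\mathbb E\,J_\beta+2B^{-10}$, where

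$$J_\beta=\int_{|z|^2\le12\log B}\frac{G_\beta(z,z)}{\phi_1(z)}\,dz .$$

*A crude bound.* The integral $\int G_\beta(z,z)\,dz$ is the density at zero of the difference of the two components. Hence $J_\beta\le B^{12}\|(X-X')\beta\|_2^{-2}$.

The matrix $X-X'$ is Hermitian and traceless, so two of its eigenvalues have modulus at least $\Delta n^{-3/2}$. Since $\mathbb E(|\beta_1|^2+|\beta_2|^2)^{-3/2}=\sqrt\pi$, Hölder's inequality gives, for every event $\mathcal A$,

$$\mathbb E\,J_\beta1_{\mathcal A}\le2B^{18}\Delta^{-2}\,\mathbb P(\mathcal A)^{1/3}. \tag{8}$$

As $\Delta^2\le8$, this proves the first claim.

*A fine bound.* Suppose that $r\le1/20$, so that $\Delta\ge1$. The matrices $X^2$, $X'^2$ and $X'X$ have operator norms at most $\mu^2/B$ and squared Frobenius norms at most $2\mu^2/B$. By Lemma 1 and (2), the event

$$\mathcal A=\{\max(|x|,|x'|,|\kappa|)>1/10\}$$

has probability at most $B^{-100}$. By (8), it contributes at most $1/n$.

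Outside $\mathcal A$, extend the integral to all of $\mathbb C$. The Gaussian integral is explicit, and gives

$$J_\beta\le\frac1{|1-\kappa|^2-xx'}\le1+2\operatorname{Re}\kappa+xx'+C(|\kappa|^2+x^2x'^2).$$

The last expression is nonnegative everywhere when $C$ is large, so we may take its full expectation. With $\tau=\operatorname{tr}X^2X'^2$,

$$\mathbb E\kappa=\rho,\qquad\mathbb E|\kappa|^2=\rho^2+\tau,\qquad\mathbb Exx'\le\tau+4B^{-2},\qquad\mathbb Ex^2x'^2\le C\mu^4B^{-2}.$$

Every entry of $X^2$ has modulus at most $\mu^2/n$. Therefore

$$\tau\le2\mu^2/n+\mu^2r/B\le r^2+3\mu^4/n,$$

which proves the second claim. ∎

### 2) Two draws from the posterior

Let $\pi$ be the law of $X$. A *hybrid experiment* consists of at most $P$ observations of either type, independent given $X$. Let $\Lambda$ be its likelihood ratio with respect to the null law, averaged over $\pi$. Let $\mathbf k$ be the product of the kernels $k$ of its observations. Brackets $\langle\cdot\rangle$ denote the average over independent posterior draws $X,X'$.

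**Lemma 6.** *In every hybrid experiment, $\mathbb E_{\pi\otimes\pi}\mathbf k^2\le e^{C\omega}$. Moreover,*

$$\mathbb E\langle r^2\rangle\le C\mu^4\omega/V,\qquad\mathbb E\big\langle B^{20}\Delta^{-2}1_{\{r>1/20\}}\big\rangle\le1/n .$$

*Proof.* We first work under $\pi\otimes\pi$. Given $H,H'$, both $\rho$ and $\tilde\rho$ are quadratic forms in the independent uniform phases $\overline{g_{bj}}g'_{bj}$. Their matrices belong to $\mathcal H$ and have entries bounded by $\mu^2/V$. Lemma 1 gives

$$\mathbb E_{\pi\otimes\pi}e^{\lambda r}\le4e^{C\mu^4\lambda^2/V}\qquad(0\le\lambda\le cn/\mu^2). \tag{9}$$

Taking for $\lambda$ a small multiple of $n/\mu^4$, we get

$$(\pi\otimes\pi)(r>1/20)\le4e^{-cn/\mu^4}. \tag{10}$$

At least $V/(2\mu^2)$ entries of $H$ have modulus at least $1/(2\sqrt V)$. They form a graph of degree at most $Q-1$, which contains a matching with at least $h=n/(8\mu^2)$ edges. On these edges, the entries of $X$ have independent uniform phases. Consequently,

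$$(\pi\otimes\pi)(\Delta\le\epsilon)\le(2\sqrt V\epsilon)^h,\qquad\mathbb E_{\pi\otimes\pi}\Delta^{-s}\le2B^{2s}\quad(0\le s\le h/2). \tag{11}$$

On $\{r\le1/20\}$, Lemma 5 gives $\mathbf k^2\le e^{CPr+C}$. By (9), the expectation of this bound is at most $e^{C\omega}$. On the complement, $\mathbf k^2\le(B^{20}\Delta^{-2})^{2P}$. By Cauchy–Schwarz, (10), (11) and (2), this part contributes at most $B^{CP}e^{-cn/\mu^4}\le1$. The first claim follows.

Now let $\mathcal A$ be any set of pairs and let $\eta>0$. Under the true law, $\mathbb P(\Lambda<\eta)\le\eta$. Bayes' formula then gives

$$\mathbb E\langle1_{\mathcal A}\rangle\le\eta+\eta^{-1}\,\mathbb E_{\pi\otimes\pi}[\mathbf k1_{\mathcal A}] .$$

Optimizing in $\eta$ and applying Cauchy–Schwarz,

$$\mathbb E\langle1_{\mathcal A}\rangle\le e^{C\omega}\,(\pi\otimes\pi)(\mathcal A)^{1/4}. \tag{12}$$

Take $\lambda=\sqrt{\omega V}/\mu^2$, which is admissible in (9) by (2). Then $\mathbb E\langle1_{\{r>s\}}\rangle\le e^{C\omega-\lambda s/4}$. Integration gives $\mathbb E\langle r^2\rangle\le C\omega^2/\lambda^2=C\mu^4\omega/V$.

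Since $h\ge32$, (11) and (12) give $\mathbb E\langle\Delta^{-4}\rangle\le V^2e^{C\omega}$. By Cauchy–Schwarz, (10) and (12), the last quantity in the lemma is at most $B^Ce^{C\omega-cn/\mu^4}$. This is at most $1/n$ by (2), because $\omega\le1+P$. ∎

### 3) Replacing one observation

Let $\Phi$ be the relative entropy of the data with respect to the null law. Start from a hybrid experiment, and put

$$U=\langle X\rangle,\qquad q=\|U\|_F^2=\langle\rho\rangle,\qquad\delta=\mu^4/n+\mu^4\omega/V .$$

We claim that one more observation, *of either type*, increases $\Phi$ by $\mathbb Eq+O(\delta)$.

By the chain rule, the increase is $\mathbb E\,\mathbb E_0\psi(\zeta)$, where

$$\zeta=\langle\ell_X\rangle-1,\qquad\psi(y)=(1+y)\log(1+y)-y .$$

Put $\zeta_1=2\operatorname{Re}(\bar z\,\alpha^*U\beta)$ for a regularized ROP, and $\zeta_1=\sqrt2\operatorname{tr}UZ$ for a Gaussian observation. In both cases,

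$$\mathbb E_0\zeta_1^2=2q,\qquad\mathbb E_0\zeta_1^3=0,\qquad\mathbb E_0\zeta_1^4\le Cq^2\le C\langle r^2\rangle,\qquad\mathbb E_0\zeta\zeta_1=2q+O(B^{-5}).$$

The last error comes from the replacement event, by Cauchy–Schwarz. Since $\mathbb E_0\zeta^2=\langle k\rangle-1$, Lemmas 5 and 6 give

$$\mathbb E\,\mathbb E_0(\zeta-\zeta_1)^2=\mathbb E\langle k-1-2\rho\rangle+O(B^{-5})\le C\delta .$$

For real $a,b$ with $a+b\ge-1$,

$$\big|\psi(a+b)-a^2/2+a^3/6-ab\big|\le C(a^4+b^2).$$

This is Taylor's formula when $|a|,|b|\le1/4$. Otherwise it follows from $0\le\psi(y)\le y^2$. Applying it with $a=\zeta_1$ and $b=\zeta-\zeta_1$ proves the claim.

### 4) Conclusion

Exchange the $P$ regularized ROPs for Gaussian observations, one at a time. Each exchange compares two extensions of the same hybrid experiment. So $\Phi$ changes in total by at most $CP\delta$, which is of the order of the right-hand side of (3).

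The same holds conditionally on $H$, and $I(H;\text{data})=\mathbb E\,\Phi_{\mid H}-\Phi$. This proves (3) for regularized data. For these data, (4) follows from

$$\Phi_{\mid H}\le\log\mathbb E[\mathbf k\mid H=H']\le C\omega,$$

where Lemma 6 is applied with the value of $H$ fixed. The bound (5) follows from $|\mathbb E\operatorname{tr}X\widetilde X|\le2(\mathbb Eq)^{1/2}\le2(\mathbb E\langle r^2\rangle)^{1/4}$.

It remains to remove the regularization. Some replacement occurs with probability at most $B^{-8}$. Since $H$ has at most $e^B$ values, omitting the replacements changes the mutual information by $O(B^{-7})$. It changes the left-hand side of (5) by $O(B^{-8})$. Both errors are absorbed.

All bounds are uniform in $\sigma$. As $\sigma\to0$, the mutual information converges to $I(H;\mathcal D)$, by lower semicontinuity and data processing. The bound (5) passes to the limit for continuous estimators, and then to all estimators by approximation in $L^1$. ∎

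## Appendix D. Proof of Prop. 1(b) and (c)

By Lemma 2, we may condition on $S$ being generic. After normalization, $H[S]$ is $\mu$-flat with $\mu^2=CL$. Assumption 4 then ensures (2) in both (b) and (c).

**Part (b), when $K>B^{1/3}$.** Here $P\le2Q\sqrt{KB}/L^2$. Reveal the integer $i$ such that

$$(1+1/B)^i\le\|H[S]\|_F^2<(1+1/B)^{i+1}.$$

By Assumption 2, it takes at most $CB$ values. Given $i$, a known rescaling makes $H[S]$ flat, and this matrix takes at most $N^K\le e^B$ values. By (4),

$$I(S;\mathcal D)\le\log(CB)+C(1+K/L^2)=o(K).$$

Each translation class has probability at most $2N/\binom NK\le e^{-K}$. By Fano's inequality, the probability of success tends to zero.

**Part (b), when $K\le B^{1/3}$.** Here $P\le2QB^{2/3}/L^2$. Reveal the unordered pair $\{S,-S\}$. After normalization, $H$ is uniform on two conjugate flat matrices $H^+$ and $H^-$, and a successful estimator must identify which one occurred. By Pinsker's inequality, it suffices to show that $I(H;\mathcal D)\to0$. The error in (3) is $O(B^{-1/3}+L^{-2})$, so we may work in the Gaussian channel.

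Fix a batch $b$, and put $s=2P$ and $\eta=\mu^2P/n$. Let $\Lambda^\pm_s$ be the likelihood ratios of $\sqrt sX_b+W_b$ under the two hypotheses. With $u$ a vector of independent uniform phases,

$$\mathbb E_0(\Lambda_s^\pm)^2=\mathbb E\exp\Big(s\sum_{j\ne k}|H^+_{bjk}|^2\,\bar u_ju_k\Big),\qquad\mathbb E_0\Lambda_s^+\Lambda_s^-=\mathbb E\exp\Big(s\sum_{j\ne k}(H^+_{bjk})^2\,\bar u_ju_k\Big).$$

Both exponents are real and centered, and they have the same variance $s^2\sum_{j\ne k}|H^+_{bjk}|^4$. By Lemma 1, both have subexponential norm at most $C\eta$. Expanding the exponentials to second order gives

$$\|\Lambda_s^+-\Lambda_s^-\|_{L^2}^2\le C\eta^3,\qquad\|\Lambda^+_{3s}-1\|_{L^2}\le C\eta .$$

The Ornstein–Uhlenbeck operator with correlation $1/\sqrt3$ maps $\Lambda^+_{3s}$ to $\Lambda_s^+$. It is a contraction from $L^2$ to $L^4$ [20]. Hence $\|\Lambda_s^+-1\|_{L^4}\le C\eta$, and $\mathbb P_0(\Lambda^+_s<1/2)\le C\eta^4$. Splitting according to this event,

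$$\mathbb E_0\Big(\sqrt{\Lambda_s^+}-\sqrt{\Lambda_s^-}\Big)^2\le2\|\Lambda_s^+-\Lambda_s^-\|_{L^2}^2+C\eta^2\|\Lambda_s^+-\Lambda_s^-\|_{L^2}\le C\eta^3 .$$

The squared Hellinger distance is subadditive over independent batches, and it bounds the mutual information with a uniform binary hypothesis. Therefore

$$I(H;\sqrt{2P}X+W)\le CB\eta^3\le CL^{-3}\to0 .$$

**Part (c).** Fix a generic $S$ and apply (5) to the normalized $H[S]$. For $P\le n/L^4$, we have $\mu^4\omega/V\le C/Q^2$. The correlation is thus $O(Q^{-1/2})$, and nongeneric skies contribute $o(1)$. ∎
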